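# Black-Box Poisoning Attacks on Linear Bandits with Arbitrary No-Regret Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an adversary who does not know the parameter of a linear bandit can steer every no-regret learner to a target arm, whenever an informed adversary can. This question was left open by Wang, Xu and Wang (ICML 2022), together with the optimal attack cost. We show that the answer depends on an explicit property of the arm set, which we call balance. For a balanced target, one attack works against every learner whose regret is at most $R$ on a large enough ball of parameters. In environments of margin at least $m$, it costs $\tilde O(\min\{R/m,\sqrt{RT}\})$, which is optimal even for an informed adversary. For an unbalanced target, a learner with $\tilde O(\sqrt T)$ regret defeats every black-box attack of sublinear cost. In a symmetric arm set, all targets are balanced exactly when the arms form a unimodular system. Finally, an adversary who may replace the pulled arm during a short initial period attains the optimal cost without balance.

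## 1 Introduction

In a linear stochastic bandit, the mean reward of each arm is a linear function of a shared unknown parameter [1]. The model is widely used in recommendation and advertising, where third parties can tamper with the feedback. In a poisoning attack, an adversary edits the rewards so that the learner pulls a target arm $T-o(T)$ times in $T$ rounds, while the edits have total size $o(T)$ [7, 10].

Wang, Xu and Wang [12] characterized the linear environments that can be attacked when the adversary knows the parameter. For an unknown parameter, they attacked two specific algorithms, at cost $\tilde O(T^{3/4})$ in the case of LinUCB. They left two questions open.

1. Without knowledge of the parameter, can one attack manipulate an *arbitrary* no-regret learner in every attackable environment?
2. What is the optimal attack cost?

The difficulty is that the arms are linearly dependent. What the adversary reports about one arm restricts what it can later report about the others.

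Our approach comes from the attacks on online learning to rank of Wang, Balasubramanian, Yuan, Song, Wang and Wang [13]. Their list poisoning attack replaces items before the user sees them. The feedback then remains a legitimate instance of a click model that the adversary never learns, so the ranker's own regret bound limits the cost. Their attack-then-quit strategy uses a short opening phase to trigger a decision that the ranker cannot reverse.

In this paper, we use both ideas to answer the two questions.

- We propose the *simulate-then-shift* attack, which keeps the feedback close to a legitimate linear environment without knowing the true one. It succeeds against every no-regret learner when the target is balanced (Theorem 1). Against LinUCB in a fixed environment, it costs $\tilde O(\sqrt T)$.
- If the adversary may substitute arms in an opening phase, the same guarantee holds without balance (Theorem 2).
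- For an unbalanced target, the learner can use an opening phase to force an irreversible decision on the *adversary*. No efficient black-box reward poisoning attack then exists (Theorem 3). The first question thus has a negative answer, already for three arms in the plane.
- We prove a cost lower bound that matches our attacks up to logarithmic factors (Theorem 4).

## 2 Preliminaries

### 2.1 Linear stochastic bandits

The arm set $\mathcal X\subset\mathbb R^d$ consists of $k\ge2$ vectors of norm at most $1$ that span $\mathbb R^d$. In round $t$, the learner pulls $x_t\in\mathcal X$ and the environment generates $y_t=\langle x_t,\theta\rangle+\eta_t$. Here $\|\theta\|\le1$, and the $\eta_t$ are i.i.d., zero-mean and $1$-sub-Gaussian.

**Definition 1 (No-regret learner).** Fix $B\ge1$. A learner has regret $R=R(T)$ if
$$\mathbb E\sum_{t=1}^T\max_{x\in\mathcal X}\langle x-x_t,\phi\rangle\le R$$
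whenever its rewards are $\langle x_t,\phi\rangle$ plus conditionally $1$-sub-Gaussian noise and $\|\phi\|\le B$. It is no-regret if $R(T)=o(T)$.

LinUCB has regret $O(\sqrt T\log T)$ in this sense for fixed $d$ and $B$ [1].

The target $\tilde x\neq0$ is a vertex of the convex hull of $\mathcal X$, since no other arm can be uniquely optimal. The gap of arm $x$ under a parameter $\phi$ is
$$g_x(\phi)=\langle\tilde x-x,\phi\rangle .$$
Throughout, $c$, $C$ and the constants and exponents hidden by $O$ and $\tilde O$ depend only on $\mathcal X$, $\tilde x$ and $B$.

### 2.2 Threat models

**Reward poisoning.** The adversary observes $x_t$ and $y_t$ and returns $\tilde y_t$ to the learner. Its cost is $\mathcal C(T)=\sum_t|\tilde y_t-y_t|$. This is the threat model of [12].

**Reward poisoning with substitution.** The adversary may also have the environment execute an arm other than $x_t$, as in list poisoning [13]. Each substitution adds $1$ to the cost.

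Let $N_T$ be the number of rounds in which the learner chooses $\tilde x$. The adversary's loss is $\mathcal L(T)=\mathcal C(T)+T-N_T$.

### 2.3 Rivals, margin and balance

An arm $v\ne\tilde x$ is a *rival* if some nonnegative combination of non-target arms, with positive weight on $v$, lies on the line $\mathbb R\tilde x$. Let $\mathcal V$ be the set of rivals. By Lemma 1 in the appendix, there is a vector $u\perp\tilde x$ with
$$g_v(u)=0\ \text{ for rivals } v,\qquad g_x(u)\ge1\ \text{ for all other } x\ne\tilde x. \tag{1}$$

If there are no rivals, the problem is easy. Adding $3\langle x_t,u\rangle$ to every reward leaves the target untouched and makes all gaps at least $1$. The expected loss is then $O(R)$, provided $B\ge1+3\|u\|$.

From now on we assume $\mathcal V\neq\emptyset$. Lemma 1 then gives a sign $s\in\{\pm1\}$ and weights $\lambda_v>0$ such that, for all $\phi$,
$$m(\phi):=s\langle\tilde x,\phi\rangle=\sum_{v\in\mathcal V}\lambda_v\,g_v(\phi). \tag{2}$$
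We call $m(\theta)$ the *margin* of the environment. Fix $\theta^\circ$ with $m(\theta^\circ)=1$ and $g_x(\theta^\circ)>0$ for all $x\neq\tilde x$. Let $\kappa\ge1$ bound $\|\theta^\circ\|$ and the norm of every dual basis vector of every basis made of arms.

The attackability criterion of [12] asks for a parameter in the unit ball that agrees with $\theta$ on $\tilde x$ and makes $\tilde x$ uniquely optimal. By (2), this requires $m(\theta)>0$. Conversely, $m(\theta)\theta^\circ$ is such a parameter whenever $0<m(\theta)\le1/\kappa$.

**Definition 2 (Black-box attackability).** An attack is black-box if it does not depend on $\theta$, the noise law or the learner. It may use $T$ and $R(T)$. The target is black-box attackable if, for every $R(T)=o(T)$, some black-box reward poisoning attack has $\mathcal L(T)=o(T)$ with probability $1-o(1)$, against every learner with regret $R$ and in every environment of positive margin.

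**Definition 3 (Balanced target).** Let $\mathcal H$ be the finite set of vectors $h$ that satisfy $m(h)=1$ and are orthogonal to $d-1$ linearly independent arms. The target is balanced if $g_v(h)\ge0$ for all $h\in\mathcal H$ and $v\in\mathcal V$.

Equivalently, expand a rival in a basis of arms that contains $\tilde x$, and let $\alpha$ be the coefficient of $\tilde x$. Balance says that $s(1-\alpha)\ge0$ for every rival and every such basis.

## 3 Simulate-then-shift attack strategy

We begin with the direct analogue of list poisoning.

**Example 1.** Suppose $\mathcal X=-\mathcal X$, so that $s=1$ and $|\langle x,\theta^\circ\rangle|\le1$ for all arms. When the learner pulls $x$, the adversary executes $\tilde x$ instead and multiplies the reward by $\langle x,\theta^\circ\rangle$. The learner then faces exactly the linear environment $m(\theta)\theta^\circ$, although the adversary does not know $m(\theta)$. Pulls of the target cost nothing.

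Without substitution, the adversary learns $m(\theta)$ only from the arms that the learner chooses. By that time the learner may know the fake means of some arms very precisely. The adversary must therefore correct the fake parameter in a direction orthogonal to those arms. Balance ensures that this can be done while keeping the target optimal.

**Correction directions.** Let $w_{\{0\}}=\theta^\circ$. For a nonzero subspace $F$ spanned by arms with $\tilde x\notin F$, let $w_F$ be the average of all $h\in\mathcal H$ with $h\perp F$. Let $\gamma\in(0,1]$ be a lower bound on the positive numbers among the $g_v(w_F)$, $v\in\mathcal V$.

**Levels.** The attack has inputs $a,\beta\in(0,1/2]$. Put
$$J=\lceil\log_2(2/a)\rceil,\quad \epsilon_j=2^{-j},\quad \zeta=\frac{\gamma}{4\kappa d^2},\quad n_j=4^j\Big\lceil\frac{2}{\zeta^{2}}\log\frac{8k(J+1)}{\beta}\Big\rceil .$$
The adversary stores some true rewards without showing them to the learner. The *level* of an arm is the largest $j\in\{0,\dots,J\}$ for which $n_j$ of its rewards are stored, or $-1$ if there is none.

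**Locked arms.** The adversary keeps a list $b_1,b_2,\dots$ of linearly independent *locked* arms. Let $F_i=\mathrm{span}(b_1,\dots,b_i)$ and $F_0=\{0\}$, and let $F$ be the span of the current list. Let $\ell_i$ be the level of $b_i$ when it is locked, and let $\hat\mu(b_i)$ be the average of its first $n_{\ell_i}$ stored rewards. Extend $\hat\mu$ linearly to $F$.

**Algorithm 1: Simulate-Then-Shift (STS).** Start in Stage 1 with no locked arms, $\ell^*=J$ and $\vartheta=\theta_0:=9\kappa u+a\theta^\circ$. In each round, do the following.

1. **Answer.** If $x_t\in F$, *shift*: return $y_t+\langle x_t,\vartheta\rangle-\hat\mu(x_t)$. Otherwise *simulate*: store $y_t$ and return $\langle x_t,\vartheta\rangle+Z_t$, with a fresh $Z_t\sim N(0,1)$.
2. **Test $j$** (Stage 1 only). This step runs when the span of the arms of level at least $j\ge0$ contains $\tilde x$ for the first time.
   - Let $q$ be the number of locked arms. Scan the arms by non-increasing level, breaking ties in a fixed order, and provisionally lock each arm outside the current span. Stop at the first $r$ with $\tilde x\in F_r$. Put $\hat m=s\hat\mu(\tilde x)$.
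   - If $\hat m<a+\epsilon_j$ and $j<J$, undo the provisional locks.
   - Otherwise keep them, enter Stage 2, and set $\ell^*=j$ and
   $$\vartheta=\theta_1:=\theta_0+\sum_{i=q+1}^{r}p_i\,w_{F_{i-1}} .$$
   Here $p_i=\epsilon_{\ell_i}/d$ for $i<r$, and $p_r$ is chosen so that $\sum_ip_i=\max\{\hat m-a,\epsilon_j\}$.
3. **Lock.** While some arm outside $F$ has level at least $\ell^*$, lock the first such arm.

Let $B_0=9\kappa\|u\|+4\kappa$.

**Theorem 1 (Attack on balanced targets).** *Suppose the target is balanced and $B\ge B_0$. For every $\|\theta\|\le1$ and every learner with regret $R$, STS satisfies, with probability at least $1-\beta$,*
$$\mathcal L(T)\le\big(2a-m(\theta)\big)^+T+\Big(\frac{\log(2/a)}{\beta}\Big)^{C}\Big(\frac Ra+\frac1{a^2}\Big). \tag{3}$$

We may assume $\sqrt T\le R\le T$. Two choices of the inputs are worth recording.

- Suppose the adversary knows that $m(\theta)\ge m_0\ge0$. Taking $a=\frac12\max\{m_0,\sqrt{R/T}\}$ and $\beta=1/\log T$ gives loss $\tilde O(\min\{R/m_0,\sqrt{RT}\})$.
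- Taking $a=\beta=1/\log T$ requires no knowledge of the margin or of $R$. In every fixed environment of positive margin, the loss is $\tilde O(R)$ for large $T$.

**Substitute-then-quit.** Modify STS so that, during Stage 1, the adversary always executes $\tilde x$ and stores the result as a reward of $\tilde x$. It still returns $\langle x_t,\theta_0\rangle+Z_t$. It makes no substitutions in Stage 2.

**Theorem 2 (Attack with substitution).** *Suppose $B\ge B_0$. Whether or not the target is balanced, substitute-then-quit has the guarantee of Theorem 1. It substitutes only during the first $n_J=O\big(a^{-2}\log(\log(2/a)/\beta)\big)$ rounds.*

**Remark 1.** The condition $B\ge B_0$ ensures that the learner's guarantee covers the fake parameter. For LinUCB, enlarging $B$ changes only the constant in the regret. The lower bounds below hold for every $B\ge1$, including the value $B=1$ used in [12].

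## 4 Limits of poisoning attacks

### 4.1 Unbalanced targets

**Example 2.** Let $\tilde x=(1,0)$ and $x_\pm=(3/4,\pm1/2)$. Then $s=1$ and $x_-=\frac32\tilde x-x_+$, so the target is unbalanced. If the target has mean $m$ and is optimal, the mean of $x_+$ lies in $[m/2,m]$.

Consider $\theta=m\cdot(1,-3/2)$ with $m\in\{0.1,0.3\}$. In both environments $x_+$ has mean zero. A learner that samples $x_+$ first forces the adversary to choose between $[0.05,0.1]$ and $[0.15,0.3]$ with no information.

**Theorem 3 (No attack on unbalanced targets).** *Suppose the target is unbalanced. There is a learner with regret $O(\sqrt T\log T)$ that has the following property. For every $0<a\le1/(2\kappa^2)$ there is a finite set of parameters with $\|\theta\|\le1$ and $a\le m(\theta)\le1/\kappa$ such that, for all large $T$, every reward poisoning attack that is not told $\theta$ satisfies*
$$P\big(\mathcal L(T)\ge c\,aT\big)\ge1-\frac{C}{\log(1/a)}$$
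*under one of these parameters. The attack may know the learner, the noise law and the finite set.*

All these environments satisfy the attackability criterion of [12]. Combining Theorems 1 and 3 gives the classification.

**Corollary 1.** *For $B\ge B_0$, the target is black-box attackable if and only if it is balanced.*

**Corollary 2.** *Suppose $\mathcal X=-\mathcal X$ and every arm is a vertex. All targets are balanced if and only if $\mathcal X$ is unimodular, meaning that all bases of arms have the same absolute determinant.*

The pairwise-comparison arms $\{\pm e_i\}\cup\{e_i-e_j:i\neq j\}$, suitably scaled, are unimodular, so every target there is black-box attackable. Such sets are rare. A unimodular system in $\mathbb R^d$ has at most $d(d+1)$ nonzero vectors [6], so every larger symmetric set of vertices has a target that is not black-box attackable.

### 4.2 Lower bound on the attack cost

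**Theorem 4 (Cost lower bound).** *Let $T$ be large and $C\sqrt T\log T\le R\le T$. There is a learner with regret $R$ that has the following property. Suppose $\|\theta\|\le1$, $m(\theta)\ge0$, and the mean of some rival exceeds that of the target by $\Delta\ge T^{-1/5}$. For every adversary, even one that knows $\theta$ and may substitute arms, with probability at least $1-1/T$,*
$$N_T\le\tfrac78T\qquad\text{or}\qquad\mathcal C(T)\ge c\,\Delta\min\Big\{\frac{R}{m(\theta)},\sqrt{RT}\Big\}.$$

If some rival is not parallel to $\tilde x$, environments with constant $\Delta$ exist for every small margin. The rates in Theorems 1 and 2 are then optimal in $T$, $R$ and the margin, up to logarithmic factors.

## 5 Related Work

**Attacks on linear bandits.** The closest work is [12]. Our Stage 1 borrows from its two-stage attack the device of imitating a fixed environment in which the target is best. That attack waits for the learner to supply samples of the target, and its analysis is specific to two algorithms. STS estimates the target's mean from whichever arms are pulled, and its analysis uses only the regret bound. Garcelon et al. [5] attack linear contextual bandits with a separate parameter for each arm. Aguilar Escamilla et al. [2] characterize attackability in linear MDPs by an optimization program.

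**Attacks on other bandit models.** Shifting rewards by constants goes back to [7, 10]. Action manipulation was studied in [9], combined with reward poisoning in [11], and applied to ranked lists in [13]. Balasubramanian et al. [3] showed that known and unknown environments can differ in polynomial attackability for combinatorial bandits. Wang, Wang and Wang [14] showed that, under a detection test, early feedback restricts later attacks on multi-armed bandits. Theorem 3 is related to both observations. It gives linear loss for a fixed linear instance, against LinUCB with an opening phase and one elimination step.

**Tools.** Change of measure has been standard in bandit theory since [8]. Balance is a one-sided condition on the ratios that define the circuit imbalance measure in linear programming [4].

## 6 Conclusion

We determined which targets in a linear bandit can be forced on every no-regret learner without knowledge of the parameter, and at what cost. For balanced targets, not knowing the parameter costs only logarithmic factors. For unbalanced targets, efficient reward poisoning is impossible, while a short period of arm substitution restores the optimal cost.

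Two matters remain open. The exponent $C$ in (3) depends on the arm set and can be large. We also have not classified balanced targets for learners whose guarantee holds only up to a radius $B<B_0$.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $g_x(\phi)$, $m(\phi)$ | Gap of arm $x$ and margin under $\phi$ |
| $\mathcal V$, $\lambda_v$, $\Lambda$ | Rivals, their weights in (2), and $\Lambda=\sum_v\lambda_v$ |
| $\mathcal H$, $w_F$ | Vectors of Definition 3 and correction directions |
| $b_i$, $\ell_i$, $F_i$ | Locked arms, their levels and their spans |
| $\theta_0$, $\theta_1$ | Parameters used in Stages 1 and 2 |
| $\tilde\theta$ | Parameter that the learner sees in shifted rounds |

## Appendix B: Proof of Theorems 1 and 2

### B.1 Geometry of the arm set

**Lemma 1.** *There is $u\perp\tilde x$ satisfying (1). If $\mathcal V\ne\emptyset$, there are a sign $s$ and weights $\lambda_v>0$ satisfying (2).*

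*Proof.* Let $\Pi$ be the projection onto $\tilde x^\perp$. An arm $x\neq\tilde x$ is a rival exactly when $-\Pi x$ lies in the cone generated by $\Pi\mathcal X$. For each non-rival $x\neq\tilde x$, Farkas' lemma gives $u_x\perp\tilde x$ with $\langle z,u_x\rangle\le0$ for all arms $z$ and $\langle x,u_x\rangle<0$.

Let $u$ be a large multiple of $\sum_xu_x$, with $u=0$ if the sum is empty. Then $g_x(u)\ge1$ for non-rivals. Pairing $u$ with the combination that defines a rival $v$ gives nonpositive terms that sum to zero. Hence $g_v(u)=0$.

Every arm with positive weight in such a combination is itself a rival. Adding one combination for each rival therefore gives $\sum_{v\in\mathcal V}\lambda_v(\tilde x-v)=\alpha\tilde x$, with all $\lambda_v>0$. Since $\tilde x$ is a vertex, some $\phi$ has all gaps positive, so $\alpha\langle\tilde x,\phi\rangle>0$. Dividing by $|\alpha|$ gives (2), where $s$ is the sign of $\langle\tilde x,\phi\rangle$. ∎

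**Lemma 2.** *Let $F$ be spanned by arms, with $\tilde x\notin F$. Suppose $F=\{0\}$ or the target is balanced. Then $w_F\perp F$, $m(w_F)=1$ and $\|w_F\|\le\kappa$. Every rival $v$ has $g_v(w_F)\ge0$, and $g_v(w_F)\ge\gamma$ if $\tilde x-v\notin F$.*

*Proof.* For $F=\{0\}$, this follows from the choice of $\theta^\circ$. Otherwise, take arms that form a basis of $F$, add $\tilde x$, and extend to a basis of arms. The dual vector of $\tilde x$, multiplied by $s$, lies in $\mathcal H$ and is orthogonal to $F$. So $w_F$ is defined. Every $h\in\mathcal H$ is a dual basis vector up to sign, so all claims but the last follow by averaging.

For the last claim, balance implies that it suffices to find $h\in\mathcal H$ with $h\perp F$ and $g_v(h)\ne0$.

- If $\tilde x\notin F+\mathbb Rv$, choose $h\perp F+\mathbb Rv$ as above. Then $g_v(h)=s\neq0$.
- Otherwise $v\in F+\mathbb R\tilde x$, so $\tilde x-v=f+\alpha\tilde x$ with $f\in F$. Since $\tilde x-v\notin F$, we have $\alpha\ne0$. Every $h\in\mathcal H$ orthogonal to $F$ then has $g_v(h)=\alpha s\ne0$. ∎

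### B.2 The environment seen by the learner

We treat both attacks together. For the analysis, append $2kn_J$ rounds of round-robin pulls after round $T$. By the end, Stage 2 has begun and a full basis $b_1,\dots,b_d$ is locked.

At most $n_J$ rewards of any arm are stored, so at most $kn_J$ rounds are simulated. Whether a reward is stored is decided before it is drawn. We may therefore draw in advance a *table* of $n_J$ rewards per arm, read stored rewards from it, and use fresh noise in shifted rounds. Given the table, all tests and locks are deterministic functions of the sequence of pulled arms.

Call the table *good* if, for every arm $x$ and every $0\le j\le J$, the average of its first $n_j$ entries is within $\zeta\epsilon_j$ of $\langle x,\theta\rangle$. Each condition fails with probability at most $2e^{-n_0\zeta^2/2}$. The table is thus good with probability at least $1-\beta/4$.

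A round raises the level of at most one arm, by at most one. Hence the tests occur in the order $0,1,2,\dots$, in distinct rounds. At test $j$, the arms of level above $j$ do not span $\tilde x$.

From now on, $j,q,r$ refer to the test that ends Stage 1. Arms locked earlier have level $J$ and do not span $\tilde x$, since otherwise test $J$ would already have run. Thus $q<r$ and
$$\ell_i=J\ \ (i\le q),\qquad \ell_1\ge\dots\ge\ell_r=\dots=\ell_d=j .$$
Moreover, an arm whose level at this test is $\ell>j$ was scanned before $b_r$. It therefore lies in some $F_i$ with $i<r$ and $\ell_i\ge\ell$.

Define $\hat\theta$ by $\langle x,\hat\theta\rangle=\hat\mu(x)$ at the end of the run, and put
$$e=\theta-\hat\theta,\qquad\tilde\theta=\theta_1+e .$$

**Lemma 3.** *For a good table and any sequence of pulls, the following hold.*

*(a) Every shifted round returns $\langle x_t,\tilde\theta\rangle+\eta_t$.*

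*(b) The norms of $\theta_0,\theta_1,\tilde\theta$ are at most $B_0$, and $g_x(\tilde\theta)\ge\gamma a/2$ for all $x\ne\tilde x$.*

*(c) $|\langle\tilde x,\tilde\theta-\theta\rangle|\le(2a-m(\theta))^+$.*

*(d) If $\vartheta_t$ is the value of $\vartheta$ used to answer round $t$, then*
$$\sum_{t\text{ simulated}}\langle x_t,\vartheta_t-\tilde\theta\rangle^2\le Q:=65k\kappa^2n_0 .$$

*Proof.* A vector $z\in F_i$ has coordinates of size at most $\kappa\|z\|$ in $b_1,\dots,b_i$. Hence
$$|\langle z,e\rangle|\le d\kappa\zeta\epsilon_{\ell_i}\|z\|=\frac{\gamma\epsilon_{\ell_i}}{4d}\|z\|\qquad(z\in F_i). \tag{4}$$
In particular, $\|e\|\le\epsilon_j/4$. The same computation for a provisional list shows that the estimate at any test $j'$ is within $\epsilon_{j'}/4$ of $m(\theta)$.

If $j=0$, then $\hat m\le5/4$. If $j\ge1$, test $j-1$ did not end Stage 1, so $m(\theta)<a+\frac52\epsilon_j$ and $\hat m<a+3\epsilon_j$. Together with $\sum_{i<r}p_i\le(d-1)\epsilon_j/d$, this gives
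$$p_i\ge\epsilon_{\ell_i}/d\ \ (q<i\le r),\qquad\sum_ip_i\le3\epsilon_j,\qquad\|\tilde\theta-\theta_0\|\le4\kappa\epsilon_j. \tag{5}$$

(a) A shifted round returns $\langle x_t,\vartheta_t+e\rangle+\eta_t$. In Stage 2, $\vartheta_t=\theta_1$. In Stage 1, $x_t\in F_q$, and $\theta_1-\theta_0\perp F_q$ by Lemma 2.

(b) Each of the three vectors is within $\kappa/2+3\kappa+1/4\le4\kappa$ of $9\kappa u$. This proves the norm bounds. By (1), it also gives $g_x(\tilde\theta)\ge9\kappa-8\kappa\ge1$ for non-rivals.

Let $v$ be a rival, and let $i$ be minimal with $\tilde x-v\in F_i$. We have $g_v(\theta_0)\ge\gamma a$, and (4) gives $|g_v(e)|\le\gamma\epsilon_{\ell_i}/(2d)$. By Lemma 2, every term of $\theta_1-\theta_0$ contributes nonnegatively to $g_v$.

- If $i\le q$, then $\epsilon_{\ell_i}=\epsilon_J\le a/2$, so $|g_v(e)|\le\gamma a/2$.
- If $i>q$, put $i'=\min\{i,r\}$. Then $\tilde x-v\notin F_{i'-1}$ and $\ell_{i'}=\ell_i$. By Lemma 2 and (5), term $i'$ contributes at least $\gamma\epsilon_{\ell_i}/d\ge|g_v(e)|$.

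In both cases, $g_v(\tilde\theta)\ge\gamma a/2$. For substitute-then-quit we have $q=0$, $r=1$ and $b_1=\tilde x$. Lemma 2 is then used only with $F=\{0\}$, so balance is not needed.

(c) Since $\tilde\theta-\theta=\theta_1-\hat\theta$, the left side equals $|m(\theta_1)-\hat m|=(a+\epsilon_j-\hat m)^+$. This is zero unless $j=J$. In that case it is at most $(a+\frac54\epsilon_J-m(\theta))^+$, and $\epsilon_J\le a/2$.

(d) First consider Stage 1 of STS. Let $x$ have level $\ell$ at the end of that stage, so that it was simulated at most $4^{\ell+1}n_0$ times. We claim that $|\langle x,\tilde\theta-\theta_0\rangle|\le4\kappa2^{-\ell}$.

For $\ell\le j$, this follows from (5). For $\ell>j$, we have $x\in F_i$ with $i<r$ and $\ell_i\ge\ell$. Terms of $\theta_1-\theta_0$ with index above $i$ are orthogonal to $x$. The remaining terms contribute at most $\kappa\epsilon_\ell$, and $|\langle x,e\rangle|\le\epsilon_\ell/4$ by (4). This proves the claim, so Stage 1 contributes at most $64k\kappa^2n_0$.

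For substitute-then-quit, Stage 1 lasts $n_j$ rounds. By (5), it contributes at most $16\kappa^2n_0$.

In Stage 2 of either attack, each arm is simulated at most $n_j$ times, and $\|\theta_1-\tilde\theta\|\le\epsilon_j/4$. This stage contributes at most $kn_0$. ∎

### B.3 Change of measure

The parameter $\tilde\theta$ depends on the learner's choices, and the simulated rounds do not follow it exactly. The next lemma handles both issues.

**Lemma 4.** *Let $M=d\,(k(J+1))^d$. Conditionally on any good table, for every $n>0$,*
$$P(T-N_T>n)\le M\sqrt{\frac{2e^{Q}R}{\gamma an}} .$$

*Proof.* Given the table, $\tilde\theta$ is determined by $q$ and the pairs $(b_i,\ell_i)_{i\le d}$. It therefore has at most $M$ possible values. Fix one of them, $\phi$.

Define a reference law $P_\phi$ as follows. Run the same learner, and classify rounds as simulated or shifted by the same rule and with the same table. Return $\langle x_t,\phi\rangle+Z_t$ in simulated rounds and $\langle x_t,\phi\rangle+\eta_t$ in shifted rounds. This environment is covered by Definition 1. By Lemma 3(b) and Markov's inequality,
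$$P_\phi(T-N_T>n)\le\frac{2R}{\gamma an}.$$

Let $E=\{\tilde\theta=\phi,\ T-N_T>n\}$, which is determined by the sequence of pulls. Put $D_t=\langle x_t,\vartheta_t-\phi\rangle$ in simulated rounds and $D_t=0$ otherwise.

Along every history in $E$, shifted rounds have the same conditional law under $P$ and $P_\phi$, by Lemma 3(a). Simulated rounds differ by a Gaussian mean shift of $D_t$. Hence
$$P(E)=\mathbb E_\phi[W\mathbf 1_E],\qquad W=\exp\Big(\sum_t\big(D_tZ_t-\tfrac12D_t^2\big)\Big).$$
Each $D_t$ is determined before $Z_t$ is drawn, so $W^2\exp(-\sum_tD_t^2)$ has mean $1$ under $P_\phi$. On $E$, Lemma 3(d) gives $\sum_tD_t^2\le Q$. Thus $\mathbb E_\phi[W^2\mathbf 1_E]\le e^Q$.

By the Cauchy–Schwarz inequality, $P(E)\le\sqrt{e^QP_\phi(E)}$. Summing over $\phi$ proves the lemma. ∎

*Proof of Theorems 1 and 2.* Put $n=32M^2e^QR/(\gamma a\beta^2)$. By Lemma 4, with probability at least $1-\beta/2$ the table is good and $T-N_T\le n$.

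The sum of $|Z_t-\eta_t|$ over simulated rounds has expectation at most $2kn_J$. It is therefore at most $8kn_J/\beta$ with probability at least $1-\beta/4$.

On these events, Lemma 3 bounds the cost.

- Simulated rounds, including any substitutions, cost at most $(B_0+2+8/\beta)kn_J$.
- Shifted pulls of non-target arms cost at most $(B_0+1)n$.
- Shifted pulls of the target cost at most $(2a-m(\theta))^+T$.

Finally, $n_J\le16n_0/a^2$, and each of $n_0$, $M$ and $e^Q$ is at most $(\log(2/a)/\beta)^C$. This proves (3). In substitute-then-quit, Stage 1 ends by round $n_J$. ∎

## Appendix C: Proof of Theorem 3 and its corollaries

The learners in this appendix and the next have three phases. Let $\mathcal E$ be the following event. For every phase, every arm and every $n\le T$, the average noise in the first $n$ rounds of that phase in which the learner chooses that arm has size at most $\sqrt{6\log T/n}$, whenever such rounds exist. Azuma's inequality and a union bound give $P(\mathcal E)\ge1-6k/T^2\ge1-1/T$ for large $T$, with or without an adversary.

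*Proof of Theorem 3.* Choose $h\in\mathcal H$ and a rival $v$ with $\omega:=-g_v(h)>0$. Let $z_1,\dots,z_{d-1}$ be linearly independent arms orthogonal to $h$. Together with $\tilde x$, they form a basis. Put
$$n=\lceil\sqrt T\rceil,\qquad\varepsilon=\sqrt{6\log T/n},\qquad\tau=2d\kappa\varepsilon .$$

**The learner.**

1. Pull each $z_i$ exactly $n$ times.
2. Run LinUCB until round $\lfloor T/2\rfloor$. If $\tilde x$ was pulled at least $n$ times, let $\hat\phi$ be the parameter matching the Phase 1 averages of the $z_i$ and the Phase 2 average of $\tilde x$. Delete $\tilde x$ if $g_x(\hat\phi)<-\tau$ for some rival $x$.
3. Run a fresh copy of LinUCB on the remaining arms.

Without an attack, $\mathcal E$ implies $\|\hat\phi-\theta\|\le d\kappa\varepsilon$. The target is then deleted only if it is suboptimal. Phase 1 has regret $O(\sqrt T)$, so the total regret is $O(\sqrt T\log T)$.

**The environments.** Let $\rho=2+1/(\omega\lambda_v)$ and $I=1+\lfloor\log_\rho(1/(\kappa a))\rfloor$. For $0\le i<I$, put $m_i=a\rho^i$ and $\theta^{(i)}=m_ih$. These parameters have norm at most $1$ and margin $m_i\in[a,1/\kappa]$.

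Let $\psi\perp\tilde x$ be the vector matching the reported Phase 1 averages. All true means in Phase 1 are zero, so $\psi$ has the same law in all $I$ environments. Put $\delta=9\kappa ca$ and
$$K_i=\{\psi\perp\tilde x:\ g_x(\psi+m_ih)\ge-\delta\ \text{ for all }x\in\mathcal V\}.$$
Choose $c\le1/8$ so small that $9\kappa c(1+\Lambda/\lambda_v)<\omega$.

**Success in environment $i$ requires $\psi\in K_i$.** Suppose $\mathcal E$ holds and $\mathcal L(T)<caT$. Then the target is pulled at least $T/4$ times in Phase 2 and is not deleted. Hence $\hat\phi=\psi+\hat mh$ with $|\hat m-m_i|\le\varepsilon+4ca$. For every rival $x$ and large $T$,
$$g_x(\psi+m_ih)\ge-\tau-2\kappa(\varepsilon+4ca)\ge-\delta .$$

**The sets $K_i$ are disjoint.** If $\psi\in K_i$, then (2) gives $\lambda_vg_v(\psi+m_ih)\le m_i+\Lambda\delta$. For $i'>i$, it follows that
$$g_v(\psi+m_{i'}h)\le\frac{m_i+\Lambda\delta}{\lambda_v}-\omega(\rho-1)m_i=\frac{\Lambda\delta}{\lambda_v}-\omega m_i<-\delta .$$

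Consequently, some $i$ has $P(\psi\in K_i)\le1/I$. In that environment, for large $T$,
$$P(\mathcal L(T)<caT)\le\frac1I+\frac1T\le\frac{C}{\log(1/a)} .\qquad∎$$

*Proof of Corollary 1.* Suppose the target is balanced. Assume $R\ge\sqrt T$ without loss of generality, and apply Theorem 1 with $a=\frac12\sqrt{R/T}$ and $\beta=1/\log(T/R)$. The loss is at most $\sqrt{RT}\,\log^{C}(T/R)=o(T)$ with probability $1-o(1)$.

Suppose the target is unbalanced. Fix $a$ in Theorem 3 so that $C/\log(1/a)\le1/2$. The set of parameters is finite and independent of $T$. Hence one of them forces linear loss with probability at least $1/2$ for infinitely many $T$. ∎

*Proof of Corollary 2.* Since $x+(-x)=0$ and $-\tilde x\in\mathbb R\tilde x$, every non-target arm is a rival. Since $g_{-\tilde x}(\theta^\circ)>0$, we have $s=1$.

By symmetry, the target is balanced exactly when the coefficient $\alpha$ described after Definition 3 always satisfies $|\alpha|\le1$. By Cramer's rule, this says that exchanging $\tilde x$ for another arm never increases the absolute determinant of a basis.

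Exchanges between bases are reversible, and any two bases are connected by exchanges. So the condition holds for all targets exactly when all bases have the same absolute determinant. ∎

## Appendix D: Proof of Theorem 4

Let $\Delta_x=\max_{z\in\mathcal X}\langle z-x,\theta\rangle$. Every arm has $g_x(\theta)\ge-\Delta_{\tilde x}$. By (2), there is $C_1\ge1$ such that every rival satisfies
$$\Delta_v=\Delta_{\tilde x}+g_v(\theta)\le C_1\big(m(\theta)^++\Delta_{\tilde x}\big). \tag{6}$$
Put $c_1=1/(8kC_1)$ and $\xi=\sqrt{R/T}$.

**The learner.**

1. Run LinUCB for $\lfloor T/2\rfloor$ rounds. If $\tilde x$ was pulled fewer than $T/4$ times, skip Phase 2.
2. Let $\bar y$ be the average reported reward of $\tilde x$. Put $n=\lceil c_1R/((s\bar y)^++\xi)\rceil$ and $\varepsilon=\sqrt{6\log T/n}$. Pull each rival $n$ times. Delete $\tilde x$ if one of their averages exceeds $\bar y+2\varepsilon$.
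3. Run a fresh copy of LinUCB on the remaining arms.

Phase 2 lasts at most $kn\le T/8+k\le T/4$ rounds. On $\mathcal E$, the noise in $\bar y$ has size at most $\sqrt{24\log T/T}\le\min\{\varepsilon,\xi/2\}$.

**Regret without an attack.** On $\mathcal E$, the target is deleted only if it is suboptimal. Also $m(\theta)^+\le(s\bar y)^++\xi$, so $n\,m(\theta)^+\le c_1R+B$. Since $n\le T/4$, the quantity $n\Delta_{\tilde x}$ is at most the regret incurred in Phase 1.

By (6), the total expected regret is at most $R/8+O(\sqrt T\log T)$. This is at most $R$ when the constant $C$ in the theorem is large enough.

**Cost under an attack.** Put $A=\min\{R/m(\theta),\sqrt{RT}\}$, so that $A\ge R$, and let $c=c_1/32$. Suppose that $\mathcal E$ holds, $N_T>7T/8$ and $\mathcal C(T)<c\Delta A$. Then Phase 2 takes place and the target is not deleted.

A substitution changes a mean by at most $2$, so
$$\sum_t\big|\tilde y_t-\langle x_t,\theta\rangle-\eta_t\big|\le2\,\mathcal C(T).$$
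Since $\Delta\le2$, this gives $|s\bar y-m(\theta)|\le\xi/2+8\,\mathcal C(T)/T\le\xi$. Therefore
$$n\ge\frac{c_1R}{m(\theta)+2\xi}\ge\frac{c_1A}{3}.$$
In particular, $\varepsilon=O(T^{-1/4})$, which is at most $\Delta/8$ for large $T$.

The rival that exceeds the target by $\Delta$ did not cause a deletion. Both averages in that comparison use at least $n$ rounds, so $\Delta\le4\varepsilon+2\,\mathcal C(T)/n$. It follows that $\mathcal C(T)\ge\Delta n/4\ge c_1\Delta A/12$, a contradiction. Since $P(\mathcal E)\ge1-1/T$, the theorem follows. ∎
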